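\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\rb}{\rho_m^{\mathrm{best}}}
\newcommand{\rw}{\rho_m^{\mathrm{worst}}}

\begin{document}

\title{The Limits of List Scheduling for the Open Shop Problem with Delivery Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kacem and Rapine showed that list scheduling has ratio $2$ for the open shop
with delivery times, whatever the list. We study what is gained by building the
schedule backward, so that delivery times act as release dates, and by
optimizing the list. On $m\ge2$ machines the resulting ratio is
$2-\Theta(1/m)$. Every list achieves $2-\frac1{5m}$. Even the best list cannot
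guarantee less than $2-\frac1m$, and approximating the best list within a
smaller constant is NP-hard. For every $m\ge4$ we construct an instance and a
list whose ratio exceeds $2-\frac1m$. Thus the Chen--Strusevich bound for dense
schedules, recently proved without release dates, is false with them. Finally,
even with null delivery times, the best list in either direction cannot
guarantee less than $2-\frac4{m+1}$.
\end{abstract}

\section{Introduction}

\textbf{Problem description.} An instance of $O||\Lmax$ has $m$ machines and a
finite set of jobs. Job $j$ has a delivery time $q_j\ge0$ and, on machine $i$,
an operation $O_{ij}$ of length $p_{ij}\ge0$. Null operations are regarded as
absent, and each job has at least one operation. Operations run without
interruption and in any order, but two operations of the same job or of the same
machine may not overlap. If job $j$ completes at time $C_j$, the cost of the
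schedule is $\Lmax=\max_j\{C_j+q_j\}$. Its minimum is denoted by $\Lmax^*$.

We also use the problem $O|r_j|C_{\max}$, where job $j$ cannot start before a
release date $r_j$ and the cost is the makespan. An operation is
\emph{available} if it has not started, its job is released, and neither its job
nor its machine is in use. A schedule is \emph{dense} if it never leaves an
available operation waiting. A \emph{list scheduling algorithm} starts available
operations greedily, in the order of a priority list of the operations. It
produces a dense schedule, and every dense schedule is obtained by listing its
operations in order of starting time.

A list can be applied to $O||\Lmax$ in two directions. The \emph{forward}
algorithm builds a dense schedule with all jobs released at time $0$. The
\emph{backward} algorithm builds a dense schedule for the release dates
$r_j=q_j$ and returns its mirror image in time. For the backward algorithm on
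$m$ machines we write
\[
\rb=\sup_{\text{instances}}\ \min_{\text{lists}}\ \frac{\Lmax}{\Lmax^*},
\qquad
\rw=\sup_{\text{instances}}\ \max_{\text{lists}}\ \frac{\Lmax}{\Lmax^*}.
\]
A lower bound on $\rb$ applies to every priority rule, static or dynamic,
regardless of its running time.

\vspace{1ex}

\textbf{Related approximation results.} Kacem and Rapine~\cite{KR} proved that
every forward list is a $2$-approximation for $O||\Lmax$, and that no forward
list has a smaller ratio, already for $m=2$. They also gave a polynomial time
approximation scheme (PTAS) for fixed $m$, and proposed release dates as a
subject for further work. Their bad instance relies on the forward algorithm
starting long operations at time $0$. This raises the question of what list
scheduling can do in the other direction. The closest results concern the
makespan.

\begin{itemize}
\item The ratio $2$ for dense schedules goes back to Racsm\'any;
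see~\cite{BF,SSW}.

\item Without release dates, Chen and Strusevich~\cite{CS} gave an instance in
which \emph{some} dense schedule has ratio $2-1/m$, and conjectured that this is
the worst case. Tong, Xu and Dong~\cite{TXD} recently proved the conjecture. In
that instance another dense schedule is optimal, so it does not limit a
well-chosen list. Priorities do help for small $m$: Strusevich~\cite{Str}
obtained the ratio $3/2$ on three machines.

\item With release dates, Chen, Vestjens and Woeginger~\cite{CVW} proved that
dense schedules have ratio $3/2$ on two machines, and that no deterministic
online algorithm does better. Chen, Huang and Tang~\cite{CHT} studied the
conjecture that the bound $2-1/m$ persists with release dates, and proved the
bound $7/4$ for $m=3$. We know of no earlier bound below $2$ for dense schedules
with release dates and general $m$.

\item When $m$ is part of the input, no polynomial algorithm has a ratio below
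$4/3$ unless \texttt{P=NP}. This result of Ma \textit{et al.}~\cite{Ma} improves
the bound $5/4$ of Williamson \textit{et al.}~\cite{Wil}.
\end{itemize}

\textbf{Contribution.} We prove that, for every $m\ge2$,
\[
2-\frac1m\ \le\ \rb\ \le\ \rw\ \le\ 2-\frac1{5m}.
\]
So reversing time improves the ratio of~\cite{KR} by $\Theta(1/m)$, and
optimizing the list does not change this order. Moreover, for every fixed
$m\ge2$, it is NP-hard to approximate the best backward list within any constant
below $2-1/m$, although the problem itself has a PTAS.

The natural guess $\rw=2-1/m$ is wrong. We show that $\rw>2-1/m$ for every
$m\ge4$, and that $\rw\ge2-(\frac89+o(1))/m$. This disproves the conjectured
bound for dense schedules with release dates. Lastly, we show that with null
delivery times the best list, in either direction, cannot guarantee less than
$2-4/(m+1)$. All our lower bounds concern list scheduling; we do not improve the
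bound $4/3$ for arbitrary algorithms.

\vspace{1ex}

\textbf{Organization of the paper.} The upper bound is proved in Section~2.
Section~3 contains the instances whose ratio exceeds $2-1/m$. The lower bounds
that hold for all lists are in Section~4, and Section~5 lists some open
questions.

\section{Approximation Ratio of Backward List Scheduling}

The following standard observation lets us work with release dates from now on.

\begin{proposition}\label{prop:mirror}
Set $r_j=q_j$ for every job. The optimal makespan is then $\Lmax^*$. The mirror
image of a dense schedule of makespan $C$ has maximum lateness $C$, and no
schedule with the same processing orders as this image does better.
\end{proposition}

\begin{proof}
Replace every processing interval $[s,e)$ by $[C-e,C-s)$. This exchanges the
schedules that respect the release dates and end by time $C$ with the schedules
of maximum lateness at most $C$. Hence the two optima agree.

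In a dense schedule, each operation starts at the release date of its job, or at
the end of an operation with which it shares a job or a machine. Tracing back
from the last operation gives a chain that starts at the release date of some
job $j$ and has length $C-q_j$. When the orders are reversed, job $j$ cannot
complete before $C-q_j$.
\end{proof}

Fix a dense schedule of makespan $C$, and scale time so that the optimal
makespan is $1$. In particular, every $r_j<1$. We call both machines and jobs
\emph{resources}. In this section a resource is \emph{busy} when one of its
operations is in process, and \emph{a job also counts as busy before its release
date}. Otherwise the resource is \emph{idle}. We use three facts.
\begin{itemize}
\item[(a)] Every resource is busy for at most $1$ time unit in total.
\item[(b)] For every $z\ge0$, the jobs with $r_j\ge1-z$ require at most $z$ time
units on each machine.
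\item[(c)] Before $O_{ij}$ completes, machine $i$ and job $j$ are never idle
together.
\end{itemize}
Facts (a) and (b) hold because a schedule of makespan $1$ exists, and (c) is
density.

Our first lemma limits the backlog at time $1$. Let $h_i$ and $\ell_i$ be the
work done by machine $i$ before and after time $1$, and put
\[
G_i=\max\{h_i,\ 1-h_i-\ell_i\}.
\]

\begin{lemma}\label{lem:backlog}
All the $G_i$ are positive, and $\sum_{i=1}^m\ell_i/G_i\le3m$.
\end{lemma}

\begin{proof}
Let $w_{ij}$ be the part of $O_{ij}$ processed after time $1$. Let $e_j$ be the
time for which job $j$ is processed before time $1$, and let $d_j=1-r_j$. Job
$j$ is idle for $d_j-e_j$ time units before time $1$. If $w_{ij}>0$, then (a)
and (c) give
\begin{equation}\label{eq:job}
\sum_{i'}w_{i'j}\ \le\ d_j-e_j\ \le\ h_i\ \le\ G_i .
\end{equation}
So $G_i>0$ when $\ell_i>0$, and clearly also when $\ell_i=0$.

By \eqref{eq:job}, $\sum_iw_{ij}/G_i\le1$ for every job $j$, and
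$e_j\ge(d_j-h_i)^+$ whenever $w_{ij}>0$. Put $s_i=(\ell_i-h_i)^+$. By (b),
\[
\sum_jw_{ij}(d_j-h_i)^+=\int_{h_i}^\infty\sum_{j:\,d_j>z}w_{ij}\,dz
\ \ge\ \int_{h_i}^\infty(\ell_i-z)^+\,dz=\frac{s_i^2}2 .
\]
Consequently
\begin{equation}\label{eq:work}
\sum_ih_i=\sum_je_j\ \ge\ \sum_{i,j}\frac{w_{ij}}{G_i}(d_j-h_i)^+
\ \ge\ \sum_i\frac{s_i^2}{2G_i}.
\end{equation}

We claim that every machine satisfies, with the index omitted,
\begin{equation}\label{eq:elem}
\ell\ \le\ \tfrac32s^2+3G(1-h).
\end{equation}
If $h\ge1/3$, this follows from $\ell\le1-h$ and $3G\ge1$. Suppose that $h<1/3$.
We have $\ell\le s+G$, and hence $1=\ell+h+(1-h-\ell)\le s+3G$. Since
$9s^2-8s+2>0$, we get $s-\frac32s^2\le(1-s)/3\le G$. Thus
$\ell\le\frac32s^2+2G$, which implies \eqref{eq:elem}.

Dividing \eqref{eq:elem} by $G$ gives $\ell/G\le3+3(s^2/(2G)-h)$. Summing over
the machines and using \eqref{eq:work} proves the lemma.
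\end{proof}

We now assume $C>1$ and put $x=2-C$. Let machine $u$ and job $v$ carry an
operation that completes at time $C$. By (a), each of them is idle for at least
$C-1$ time units in $[0,C)$. They are never idle together, and both are busy
during their common operation. Hence $2(C-1)<C$, that is, $x>0$.

Choose finite unions of intervals $A,B\subset[0,C)$, each of measure $C-1$, such
that $u$ is idle on $A$ and $v$ is idle on $B$. These sets are disjoint, $v$ is
busy on $A$, and $u$ is busy on $B$. For $1\le t\le C$, let
\begin{align*}
a&=1-|A\cap[0,t)|=x+|A\cap[t,C)|,\\
b&=1-|B\cap[0,t)|=x+|B\cap[t,C)|.
\end{align*}
For a machine $i$, define the following functions of $t$:
\begin{align*}
X_i&=\text{busy time of $i$ in $B$ after $t$},\\
Y_i&=\text{busy time of $i$ in $A$ after $t$},\\
U_i&=1-(\text{busy time of $i$ in $B$ before $t$}),\\
V_i&=1-(\text{idle time of $i$ in $A$ before $t$}).
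\end{align*}
For a job $j$, define $X_j,Y_j,U_j,V_j$ in the same way with $A$ and $B$
exchanged. We have $U_i,V_j\ge b$ and $U_j,V_i\ge a$. By (c),
\begin{equation}\label{eq:UV}
U_i\le V_j\quad\text{and}\quad U_j\le V_i
\qquad\text{if $O_{ij}$ completes after $t$.}
\end{equation}
For each resource $w$, the quantity $W_w=U_w-X_w$ does not depend on $t$. Put
\[
H_w=\max\{V_w,W_w\},\qquad
\Psi(t)=\frac x{ab}+\sum_w\frac{X_w}{U_wH_w}.
\]

With $V_w$ in place of $H_w$, this is the potential of Tong, Xu and
Dong~\cite{TXD}, and the next proof follows theirs. They evaluate the potential
at time $0$, where it measures the total work. Release dates prevent this, so we
stop at time $1$. The larger denominator $H_w$ discounts lightly loaded
machines, which is what allows us to apply Lemma~\ref{lem:backlog}.

\begin{lemma}\label{lem:potential}
$\Psi(1)\ge1/x$.
\end{lemma}

\begin{proof}
We have $\Psi(C)=1/x$. The function $\Psi$ is continuous and piecewise
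differentiable, with finitely many pieces. We show that it does not decrease
when $t$ moves down from $C$ to $1$; all rates refer to this direction. Nothing
changes outside $A\cup B$. All jobs are released before time $1$, so the cases
$t\in A$ and $t\in B$ are symmetric, and we treat $t\in B$. Here $b$ grows at
unit rate and $a$ is constant. The only terms of the sum that change are those
of busy machines and idle jobs.

The term of a busy machine $i$ grows at rate $W_i/(H_iU_i^2)$. For $i=u$ we have
$U_u=b$, $W_u=x$ and $H_u=V_u=a$. The rate is then $x/(ab^2)$, which cancels the
decrease of $x/(ab)$. For any other busy machine, the rate is at least
$Y_i/(aU_i^2)$. Indeed, $Y_i\le a$, which settles the case $H_i=W_i$. Otherwise,
let $Z_i$ be the busy time of $i$ in $A$ before $t$. Then $H_i=V_i=a+Z_i$, and
$W_i\ge Y_i+Z_i$ by (a). Hence $W_i/H_i\ge(Y_i+Z_i)/(a+Z_i)\ge Y_i/a$.

The term of an idle job $j$ decreases at rate at most
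$X_j/(U_jV_j^2)\le X_j/(aV_j^2)$. Let $c_{ij}$ be the time spent on $O_{ij}$ in
$A$ after $t$, so that $X_j=\sum_ic_{ij}$ and $Y_i=\sum_jc_{ij}$. If $j$ is idle
and $c_{ij}>0$, then $i\ne u$, machine $i$ is busy by (c), and $U_i\le V_j$ by
\eqref{eq:UV}. Therefore
\[
\sum_{j\text{ idle}}\frac{X_j}{aV_j^2}\ \le
\sum_{i\ne u,\ i\text{ busy}}\frac{Y_i}{aU_i^2},
\]
and the gains cover the losses.
\end{proof}

\begin{theorem}\label{thm:upper}
On $m$ machines, every dense schedule for $O|r_j|C_{\max}$ has makespan at most
$2-\frac1{5m}$ times the optimum. Equivalently, $\rw\le2-\frac1{5m}$.
\end{theorem}

\begin{proof}
We may assume $C>1$. We evaluate all quantities at $t=1$ and bound $\Psi$ in two
ways.

First, write $X_j=\sum_ic_{ij}$ as above. Use $H_i\ge a$ and $U_j\ge a$,
together with $H_j\ge V_j\ge U_i$ when $c_{ij}>0$. This gives
\[
a\Psi\ \le\ \frac xb+\sum_{i=1}^m\frac{X_i+Y_i}{U_i}.
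\]
By (a), each term of the sum is at most $1$. The term of machine $u$ equals
$(b-x)/b$. Hence $a\Psi\le m$.

Second, use $U_i\ge b$, $H_j\ge b$ and $U_j\ge a$. This gives
\[
b\Psi\ \le\ \frac{x+\sum_jX_j}{a}+\sum_{i=1}^m\frac{X_i}{H_i}.
\]
At most $m$ jobs are processed at any time, so $\sum_jX_j\le m(a-x)$ and the
first term is at most $m$. Moreover $X_i\le\ell_i$, $V_i\ge h_i$ and
$W_i\ge1-h_i-\ell_i$. So $H_i\ge G_i$, and Lemma~\ref{lem:backlog} yields
$b\Psi\le4m$.

Since $A$ and $B$ are disjoint, $a+b\ge1$ at $t=1$. By
Lemma~\ref{lem:potential}, $1/x\le(a+b)\Psi\le5m$. Thus $C=2-x\le2-1/(5m)$.
\end{proof}

\section{Instances Beyond the Ratio $2-1/m$}

Without release dates, the constant $5$ in Theorem~\ref{thm:upper} can be
replaced by $1$~\cite{TXD}. We now show that this is impossible with release
dates. Both constructions have the same outline. In a first phase, some machines
fall behind the optimal schedule while a critical machine stays idle. The
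\emph{main} jobs are then released, and they wait while the backlog is cleared.
Next, all the main jobs are kept busy away from the critical machine, as in the
example of~\cite{CS} with jobs and machines exchanged. Finally they queue on the
critical machine.

\begin{theorem}\label{thm:four}
For every $m\ge4$, some instance of $O|r_j|C_{\max}$ on $m$ machines has a dense
schedule whose ratio to the optimum is
\[
2-\frac{m-1}{m^2-m+1}\ >\ 2-\frac1m .
\]
In particular, $\rw>2-1/m$.
\end{theorem}

\begin{proof}
Let $n=m-1\ge3$, and name the machines $M,P_1,\dots,P_n$. Slot $t$ is the
interval $[t,t+1)$. The jobs are as follows.
\begin{itemize}
\item Job $Z$ is released at $0$. It has lengths $n+1$ on $M$, $n$ on $P_1$, and
$1$ on $P_2$.
\item Jobs $E_1$ and $E_2$ are released at $0$. Job $E_1$ has length $1$ on each
of $P_1$ and $P_3$. Job $E_2$ has lengths $2$ on $P_2$ and $1$ on $P_3$.
\item For $3\le k\le n$, job $E_k$ is released at $k$. It has length $1$ on each
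of $P_k$ and $P_2$.
\item Each bullet in the first table below is a \emph{filler}: a job with one
unit operation on that machine, released at the beginning of that slot.
\item Some \emph{pads} with one operation each are released at $n+1$: one of
length $1$ on $P_2$, and one of length $n$ on each $P_k$ with $k\ge3$.
\item The main jobs $J_1,\dots,J_n$ are released at $n+1$. Job $J_k$ has length
$n$ on every machine except $P_k$.
\end{itemize}

\emph{An optimal schedule.} Slots $0,\dots,n$ are used as follows (for $n=3$,
keep only the first four rows and slots).
\[
\begin{array}{c|ccccccc}
 &0&1&2&3&4&\cdots&n\\ \hline
M&Z&Z&Z&Z&Z&\cdots&Z\\
P_1&E_1&\bullet&\bullet&\bullet&\bullet&\cdots&\bullet\\
P_2&E_2&E_2&\bullet&\bullet&\bullet&\cdots&\bullet\\
P_3&\bullet&E_1&E_2&E_3&\bullet&\cdots&\bullet\\
P_k\ (k\ge4)&\multicolumn{7}{l}{E_k\text{ in slot }k,\ \bullet\text{ elsewhere}}
\end{array}
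\]
Apart from the main jobs, exactly $n$ units of work then remain on each $P_k$,
and none on $M$. Divide the following time into periods $1,\dots,n$ of length
$n$, and write $P_0=M$. In period $p$, run $J_k$ on $P_{(k+p)\bmod(n+1)}$. This
processes all the main jobs. Machine $P_p$ is not used by them in period $p$,
and performs its other work then. Different machines do so in different periods,
so no conflict arises. The makespan is $T=n^2+n+1$, which is the load of $M$ and
is therefore optimal.

\emph{A dense schedule.} Slots $0,\dots,n$ are used as follows, where a dash is
an idle slot.
\[
\begin{array}{c|ccccccc}
 &0&1&2&3&4&\cdots&n\\ \hline
M&-&-&-&-&-&\cdots&-\\
P_1&-&Z&Z&Z&Z&\cdots&Z\\
P_2&Z&-&\bullet&E_3&E_4&\cdots&E_n\\
P_3&E_1&E_2&\bullet&-&\bullet&\cdots&\bullet\\
P_k\ (k\ge4)&\multicolumn{7}{l}{-\text{ in slot }k,\ \bullet\text{ elsewhere}}
\end{array}
\]
Each bullet is the filler released in that slot, except that $P_3$ uses slot $2$
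for its filler released at $0$. The only released job that needs $M$ is $Z$,
which is always in process. During the idle slot of $P_k$, the only released job
that still needs $P_k$ is $E_k$, together with $Z$ if $k=1$. These jobs are in
process elsewhere. So the schedule is dense up to time $n+1$.

Apart from the main jobs, each $P_k$ has load $2n+1$, of which $n$ units are now
done. Thus every machine, including $M$, has exactly $n+1$ such units left. Each
job other than a main job has at most one operation left. We can therefore keep
all machines busy with this work during $[n+1,2n+2)$.

Only the main jobs then remain. In periods $p=1,\dots,n-1$ of length $n$, run
$J_k$ on the machine among $P_1,\dots,P_n$ whose index is congruent to $k+p$
modulo $n$. All the remaining jobs are in process throughout these periods.
Finally, run the $n$ operations on $M$ consecutively. The schedule is dense, and
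its makespan is
\[
2n+2+(n-1)n+n^2=2T-n .
\]
The ratio is $2-n/T$, as claimed.
\end{proof}

For $m=4$ the ratio is $23/13$, against a conjectured bound of $7/4$. The next
construction shows that the conjecture fails even in the coefficient of $1/m$.
We use K\H{o}nig's theorem: the edges of a bipartite graph of maximum degree
$\Delta$ can be partitioned into $\Delta$ matchings.

\begin{theorem}\label{thm:eight}
For every integer $g\ge1$, some instance of $O|r_j|C_{\max}$ on $8g$ machines
has a dense schedule of ratio $2-1/(9g-1)$. Hence
$\rw\ge2-(\frac89+o(1))/m$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Put $K=4g$, $N=6g$ and $d=3g-1$. The machines are $P_1,\dots,P_K$ and
$Q_1,\dots,Q_K$, with indices taken modulo $K$. For each $k$, two jobs are
released at $0$. Job $E_k$ has length $d$ on $P_k$, and unit operations on
$Q_k,\dots,Q_{k+d-1}$. Job $F_k$ has a single operation, of length $d$, on
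$Q_k$.

In addition, $N$ main jobs are released at $d$. Each has a unit operation on
$P_1$, and $N-1$ unit operations on other, distinct machines. We place the
latter so that each of $P_2,\dots,P_K$ receives at most $N-1$ of them, and each
$Q_k$ at most $N-d$. This is possible because
\[
(K-1)(N-1)+K(N-d)=36g^2-6g+1\ \ge\ N(N-1).
\]
Explicitly, write a sequence of $N(N-1)$ machine names within these limits, with
equal names consecutive, and deal it cyclically to the $N$ jobs. No job receives
the same machine twice.

\emph{An optimal schedule.} During $[0,d)$, run $E_k$ on $P_k$ and $F_k$ on
$Q_k$. The other operations have unit length, and each job or machine has at
most $N$ of them. By K\H{o}nig's theorem they fit in $[d,d+N)$. The makespan
$T=d+N=9g-1$ is the load of $P_1$, so it is optimal.

\emph{A dense schedule.} In slots $t=0,\dots,d-1$, run $E_k$ on $Q_{k+t}$. The
machines $P_k$ are idle, but the only released jobs that need them are in
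process. During $[d,2d)$, run $E_k$ on $P_k$ and $F_k$ on $Q_k$, which keeps all
machines busy.

Now only the main jobs remain. Outside $P_1$, each of them has exactly $N-1$
operations, and each machine has at most $N-1$. By K\H{o}nig's theorem these
operations fit in $N-1$ slots, and every main job is then in process in every
slot. Finish with the $N$ operations on $P_1$. This schedule is dense and has
makespan $2d+2N-1=2T-1$.

For general $m$, take $g=\lfloor m/8\rfloor$ and leave the other machines empty.
\end{proof}

\section{Choosing the Best List}

The instances of Section~3 show that some list is bad. We now construct
instances in which every list is bad. The idea is to release a short job just
before each instant at which a useful decision could be taken. Density forces
this job to start, and the opportunity is lost.

\subsection{Description of the Instance}

Fix $m\ge2$ and $0<\varepsilon<1$, and let $n=m-1$. We start from an instance of
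the NP-complete problem \textsc{Partition}~\cite{GJ}: given positive integers
with sum $2\theta$, decide whether some of them sum to $\theta$. After
multiplying the integers by $2m$, we may assume that they and $\theta$ are
multiples of $m$. Put
\[
\tau=2\theta+m,\qquad D=\lceil(\tau+2m^2)/\varepsilon\rceil,\qquad
\tau_k=\tau+kD .
\]
The machines are $M,P_0,\dots,P_{n-1}$. We also write $Q_1,\dots,Q_n$ for the
machines other than $P_0$. There are three classes of jobs.

\begin{enumerate}
\item \emph{Selection jobs.} Each given integer is the length of an \emph{item},
a job released at $0$ with a single operation on $P_0$. For $1\le i\le n$, job
$g_i$ is released at $\theta+i-1$ and has unit operations on $P_0$ and $Q_i$.
Job $f_i$ is released at $\theta+i$ and has a single operation on $Q_i$, of
length $\tau-1-\theta-i$.

\item \emph{Big jobs.} There are $n$ identical \emph{main} jobs, released at
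$\tau$, each of length $D$ on every machine. One \emph{late} job is released at
$\tau_n$ and has a single operation, of length $D$, on $M$.

\item \emph{Blockers.} Each blocker has a single operation:
\[
\begin{array}{llll}
\text{machine}&\text{release date}&\text{length}&\text{range}\\ \hline
M&\tau_k+2k-1&2n+2&0\le k\le n-1\\
P_y&\tau-1&2y+3&0\le y\le n-1\\
P_{k-1}&\tau_k+2k+1&2n-1&1\le k\le n-1
\end{array}
\]
\end{enumerate}
The instance has polynomial size. The blockers of any one machine have total
length at most $2m^2$, and $D>2m^2\ge4m$.

\subsection{Analysis of the Instance}

\begin{lemma}\label{lem:yes}
The optimal makespan lies between $mD$ and $(m+\varepsilon)D$. If the answer to
\textsc{Partition} is yes, some dense schedule has makespan at most
$(m+\varepsilon)D$.
\end{lemma}

\begin{proof}
The lower bound follows from the load of $M$. Write $R_k=P_k$ for $k<n$, and
$R_n=M$. For $0\le k\le n$, call $[\tau_k,\tau_{k+1})$ period $k$. Number the
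main jobs $1,\dots,n$. In period $k$, run main job $y$ on $R_{(y+k)\bmod m}$.
This leaves $R_k$ free in period $k$, so the late job can run on $M$ in period
$n$.

The selection jobs always fit before $\tau$. Run $g_i$ and then $f_i$ on $Q_i$
from time $\theta+i-1$, and run the items and then the $g_i$ on $P_0$. Placing
all the blockers after $\tau_m$ gives a makespan of at most
$\tau+mD+2m^2\le(m+\varepsilon)D$.

Now suppose that some items sum to $\theta$. We keep the above schedule of the
big jobs and make the whole schedule dense. On $P_0$, run these items, then
$g_1,\dots,g_n$, then the other items. This ends at $\tau-1$ with no idle time.
Each $g_i$ starts on $P_0$ at its release date, so $Q_i$ has no available
operation before $\theta+i$. From that time $Q_i$ runs $g_i$ and $f_i$, ending
exactly at $\tau$. It then starts its main job of period $0$.

Machine $P_0$ runs its first blocker at $\tau-1$. For $1\le k<n$, machine $P_k$
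runs its first blocker at the beginning of its free period $k$. The second
blocker of any $P_k$, if there is one, is released only after period $k$. The
main jobs are in process throughout $[\tau,\tau_m)$, and so is $M$. Thus no
available operation waits. At time $\tau_m$, each machine runs its remaining
blockers consecutively. The makespan is again at most $(m+\varepsilon)D$.
\end{proof}

\begin{lemma}\label{lem:no}
If the answer to \textsc{Partition} is no, every dense schedule has makespan at
least $(2m-1)D$.
\end{lemma}

\begin{proof}
Consider a dense schedule. Machine $P_0$ processes items continuously from time
$0$, and no item ends at $\theta$. By divisibility, the item in process at time
$\theta$ lasts until at least $\theta+m$. Hence each $g_i$ must start on $Q_i$
at its release date. It is followed by $f_i$, which ends at $\tau-1$. All the
$g_i$ have left the machines $Q_i$ by time $\theta+n$. So $P_0$ is never idle
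before it finishes its selection jobs, at time $2\theta+n=\tau-1$.

At time $\tau-1$, every machine must therefore start its first blocker. Machine
$P_y$ becomes free at $\tau+2(y+1)$, and must then start one of the waiting main
jobs, which we name $J_y$. Machine $M$ is blocked until $\tau+2n+1$, when all
the main jobs have started.

Take the indices of the machines $P$ modulo $n$. We claim that, for
$0\le k\le n-1$, job $J_y$ performs its $(k+1)$st operation on $P_{y+k}$,
starting at
\[
s(y,k)=\tau_k+2(y+k+1),
\]
and that the blockers with index $k$ start at their release dates. We have just
proved this for $k=0$. Let $k\ge1$ and assume the claim up to $k-1$. Then $J_y$
leaves $P_{y+k-1}$ at time $e_y=\tau_k+2(y+k)$. Since $D>4m$, the earlier
blockers have ended by time $e_0-1$. The following events are forced, in this
order.

\begin{itemize}
\item At time $e_0-1$ all the main jobs are in process, so $M$ starts its next
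blocker. This blocker lasts until $s(n-1,k)+1$.

\item At time $e_0$, job $J_0$ leaves $P_{k-1}$. This is the only free machine,
and $J_0$ has no further operation on it. At time $e_0+1$ it starts its blocker,
which lasts until $s(n-1,k)$.

\item For $y=0,\dots,n-2$ in turn, consider the time $e_{y+1}=s(y,k)$. The only
free machine is $P_{y+k}$, which $J_{y+1}$ has just left. The only other free
job is $J_y$, which has not visited this machine. So $J_y$ starts on it.

\item At time $s(n-1,k)$, the only free machine is $P_{k-1}=P_{n-1+k}$, and the
only free job is $J_{n-1}$. It has not visited this machine, so it starts on it.
\end{itemize}

This proves the claim. The last of these operations of each main job ends after
$\tau_n$. So no main job starts on $M$ before $\tau_n$, and neither does the
late job. These jobs require $mD$ time units on $M$. The makespan is therefore
at least $\tau_n+mD\ge(2m-1)D$.
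\end{proof}

\begin{theorem}\label{thm:best}
For every $m\ge2$, we have $\rb\ge2-1/m$. Moreover, fix $m\ge2$ and
$\rho<2-1/m$. Unless \texttt{P=NP}, no polynomial algorithm finds a list whose
backward schedule is within a factor $\rho$ of the best backward list schedule.
For any fixed $\eta>0$, this remains true on the instances where some backward
list schedule is within a factor $1+\eta$ of $\Lmax^*$.
\end{theorem}

\begin{proof}
Use the release dates of the construction as delivery times, and apply
Proposition~\ref{prop:mirror}. Starting from a no-instance of
\textsc{Partition}, Lemmas~\ref{lem:yes} and~\ref{lem:no} give
$\rb\ge(2m-1)/(m+\varepsilon)$. Letting $\varepsilon$ tend to $0$ proves the
first statement.

For the others, choose $\varepsilon\le\eta$ such that
$\rho(m+\varepsilon)<2m-1$. For a yes-instance, the best list is within a factor
$1+\eta$ of the optimum, and the algorithm would return a list of cost less than
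$(2m-1)D$. For a no-instance there is no such list. The algorithm would
therefore decide \textsc{Partition}.
\end{proof}

\subsection{Null Delivery Times}

When all $q_j=0$, the forward schedules are the dense schedules without release
dates, and the backward schedules are their mirror images. Release dates can no
longer time the blockers, but additional machines can. The next result shows
that even here, and even if both directions are tried, the best list improves on
the guarantee $2-1/m$ of~\cite{TXD} by at most $O(1/m)$.

\begin{theorem}\label{thm:null}
For every $m\ge2$ and $\eta>0$, there is an instance of $O||C_{\max}$ on $m$
machines in which every dense schedule has makespan at least
$2-\frac4{m+1}-\eta$ times the optimum.
\end{theorem}

\begin{proof}
Let $n=\lfloor m/2\rfloor+1$ and $\varepsilon=\min\{\eta/2,1/10\}$. We use the
$2n-2\le m$ machines $P_0,\dots,P_{n-1}$ and $Q_1,\dots,Q_{n-2}$. A special job
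$J$ has length $1-2\varepsilon$ on each $P_k$ and length $2\varepsilon$ on each
$Q_k$. Every other job has a single operation. Machine $P_k$ has two such jobs,
of lengths $k$ and $n-1-k$ (a null one is omitted). Machine $Q_k$ has one, of
length $k-\varepsilon$.

Run $J$ on $P_k$ during $[k,k+1-2\varepsilon)$, and on $Q_k$ during
$[k+1-2\varepsilon,k+1)$. The other jobs of $P_k$ fit in $[0,k)$ and $[k+1,n)$,
and the other job of $Q_k$ can start at $0$. So the optimum is at most $n$.

Now take a dense schedule. Let $X$ be the machine on which $J$ starts at time
$0$, if there is one. Any machine $P_k\ne X$ processes its other jobs
continuously from time $0$, until it starts $J$ or reaches time $n-1$. Hence,
during $(0,n-1)$, job $J$ can start on a machine $P_k$ only at an integer time.
Likewise, $J$ cannot start on a machine $Q_k\ne X$ before $k-\varepsilon$.

We show by induction on $t=1,\dots,n-2$ that, at time $t-\varepsilon$, job $J$
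has completed every operation started earlier, including those on
$Q_1,\dots,Q_{t-1}$. For $t=1$ this holds because an operation of $J$ started at
$0$ ends by $1-2\varepsilon$, and no other can start before $1-\varepsilon$.
Assume the statement for $t$.

If $Q_t\ne X$, the operation of $J$ on $Q_t$ is the only available operation of
either resource at time $t-\varepsilon$. It must start, so $J$ is in process at
time $t$, and it ends at $t+\varepsilon$. If $Q_t=X$, job $J$ may start on a
machine $P_k$ at time $t$, and it then finishes at $t+1-2\varepsilon$. In both
cases $J$ can start nothing else before $t+1-\varepsilon$. This completes the
induction.

The argument also shows when $J$ can start on a machine $P_k$ before time $n-1$:
at time $0$ if $X=P_k$, or at time $t$ if $X=Q_t$. So it does so at most once.
Its other $n-1$ operations on these machines start at time $n-1$ or later, and
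the makespan is at least $(n-1)(2-2\varepsilon)$. Since $n\ge(m+1)/2$, the ratio
is at least $2-2/n-2\varepsilon\ge2-4/(m+1)-\eta$.
\end{proof}

\section{Conclusion}

Applying a list backward lowers the ratio of list scheduling for $O||\Lmax$ from
$2$ to $2-\Theta(1/m)$, and no choice of the list changes this order. In
particular, an algorithm whose ratio is a constant below $2$ for all $m$ must
sometimes leave an available operation waiting, in whichever direction it builds
its schedule.

We have not determined the exact ratios. For large $m$, the quantity $m(2-\rw)$
lies between $1/5$ and $8/9+o(1)$. Our counterexamples need four machines, so
they do not decide whether the bound $5/3$ holds for $m=3$ with release dates.
We also do not know whether $\rb=2-1/m$ for all $m$. By Theorem~\ref{thm:four},
this equality would mean that for $m\ge4$ the best list has a strictly better
guarantee than an arbitrary one.

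\begin{thebibliography}{99}

\bibitem{BF} I.~B\'ar\'any and T.~Fiala. Nearly optimum solution of multimachine
scheduling problems (in Hungarian). \textit{Szigma} 15 (1982), 177--191.

\bibitem{CS} B.~Chen and V.~A.~Strusevich. Approximation algorithms for
three-machine open shop scheduling. \textit{ORSA Journal on Computing} 5 (1993),
321--326.

\bibitem{CVW} B.~Chen, A.~P.~A.~Vestjens and G.~J.~Woeginger. On-line scheduling
of two-machine open shops where jobs arrive over time. \textit{Journal of
Combinatorial Optimization} 1 (1998), 355--365.

\bibitem{CHT} R.~Chen, W.~Huang and G.~Tang. Dense open-shop schedules with
release times. \textit{Theoretical Computer Science} 407 (2008), 389--399.

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \textit{Computers and
Intractability}. Freeman, 1979.

\bibitem{KR} I.~Kacem and C.~Rapine. Approximation algorithms for the open shop
problem with delivery times. arXiv:1706.02019, 2017.

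\bibitem{Ma} J.~Ma, M.~Hu, Y.~Chen, G.~Lin and A.~Zhang. Asymptotically tight
approximability bounds for flow-shop scheduling and a $4/3$ lower bound for
open-shop scheduling. arXiv:2612.46012.

\bibitem{SSW} D.~B.~Shmoys, C.~Stein and J.~Wein. Improved approximation
algorithms for shop scheduling problems. \textit{SIAM Journal on Computing} 23
(1994), 617--632.

\bibitem{Str} V.~A.~Strusevich. A greedy open shop heuristic with job
priorities. \textit{Annals of Operations Research} 83 (1998), 253--270.

\bibitem{TXD} W.~Tong, Y.~Xu and J.~Dong. A sharp makespan bound for dense open
shop schedules: Resolving the Chen--Strusevich conjecture. arXiv:2612.32663,
2026.

\bibitem{Wil} D.~P.~Williamson, L.~A.~Hall, J.~A.~Hoogeveen, C.~A.~J.~Hurkens,
J.~K.~Lenstra, S.~V.~Sevast'janov and D.~B.~Shmoys. Short shop schedules.
\textit{Operations Research} 45 (1997), 288--294.

\end{thebibliography}

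\end{document}
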